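# Refined Regret of Variance-Aware Optimism on Arbitrary Reward Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Han, Lv, Xu and Zhou [8] described the allocation of the UCB-V algorithm by a fixed-point equation in the gaps and variances. They deduced a regret bound that improves as the optimal arm becomes noisier. In this paper, we ask whether this phenomenon needs the rewards to be random, and show that it does not. We evaluate their equation on the prefixes of an arbitrary reward sequence and construct a policy whose expected regret is controlled by its solutions. On every sequence, the variation of the best arm enters our bound only in the denominator, whereas it increases the previous adversarial variation bounds. In particular, if all competitors of an arm are constant, the regret against that arm is $\mathcal O(K\log^2T)$, however it behaves. A trade-off lower bound shows that the result cannot be improved by more than logarithmic factors, for any gaps and any time-varying schedule of variances.

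## 1 Introduction

Regret bounds for the Multi-Armed Bandit (MAB) problem usually deteriorate as rewards fluctuate more. This holds both in the stochastic model, where fluctuation is measured by variances [1], and in the adversarial model, where it is measured by empirical variation [4, 9, 17].

We consider $K$ arms and a known horizon $T\ge K\ge2$. In round $t$, the environment chooses $x_t\in[0,1]^K$, possibly at random and depending on earlier actions. Without seeing $x_t$, the learner draws an arm $A_t$ from a distribution $p_t$ and observes $x_{A_t,t}$. The regret against arm $a$ is $\mathrm{Reg}_a\equiv\sum_{t\le T}(x_{a,t}-x_{A_t,t})$. We call a deterministic sequence $(x_t)$ a *table*. The cumulative reward, gap and variation of arm $b$ are

$$S_{b,t}\equiv\sum_{s\le t}x_{b,s},\qquad G_{b,t}\equiv\max_cS_{c,t}-S_{b,t},\qquad Q_{b,t}\equiv\min_{\mu}\sum_{s\le t}(x_{b,s}-\mu)^2,$$

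and we write $q_{b,t}\equiv Q_{b,t}-Q_{b,t-1}\in[0,1]$.

An exception to the rule above was found in [8]. For i.i.d. rewards with variances $\sigma_b^2$ and optimal arm 1, the leading term of their regret bound for UCB-V is

$$\Big(\sqrt{\textstyle\sum_{b\ne1}\sigma_b^2}\ \wedge\ \frac{\sum_{b\ne1}\sigma_b^2}{\sigma_1}\Big)\sqrt{T\log T}.\tag{1}$$

Their proof needs the observed rewards of an arm to represent its future rewards. It does not extend to tables, and UCB-V, being deterministic, has linear regret on some table.

The known bounds for tables behave differently from (1). Bubeck, Cohen and Li [4] obtain $\mathcal O(\sqrt{\sum_cQ_{c,T}\log K}+K\log^2T)$. Wei and Luo [17] obtain $\widetilde{\mathcal O}(\sqrt{KQ_{a,T}}+K)$ for the best arm $a$, under suitable tuning. Both grow with the variation of the best arm. This raises our question: *can the fluctuations of the best arm help when an adversary chooses them?*

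| Table with best arm $a$ | Bound of [4] | This paper |
|---|---|---|
| Arbitrary | $\sqrt{\sum_cQ_{c,T}}$ | $\sum_t\sum_{b\ne a}q_{b,t}\big/\sqrt{\sum_cQ_{c,t}}$ |
| Two arms, $Q_{c,t}\approx t\sigma_c^2$, $\sigma_b\le\sigma_a$ | $\sigma_a\sqrt T$ | $(\sigma_b^2/\sigma_a)\sqrt T$ |
| All other arms constant | $\sqrt{Q_{a,T}}$ | $0$ |

Table 1: Regret bounds, omitting logarithmic factors and an additive $K\log^2T$.

We answer the question with Algorithm 1. Let $L\equiv256\log T$, let $h$ be the binary entropy, and put $g(r)\equiv r+h(r)/L$. Let $\mathcal P$ be the set of probability vectors with all entries at least $T^{-2}$. For scores $\theta\in\mathbb R^K$ and bonuses $u\in(0,\infty)^K$, let $\pi(\theta,u)$ be the unique maximizer over $\mathcal P$ of

$$F(p;\theta,u)\equiv\sum_b\big(\theta_bp_b+u_b\,g(p_b)\big).$$

This is a smoothed choice of the arm with the largest index $\theta_b+u_b$.

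---

**Algorithm 1** Ratcheted UCB-V

1. Set $\widehat S_0=0$ and $u_b=KL$ for every arm $b$.
2. **For** $t=1,\dots,T$, perform lines 3–7.
3. Let $m_{b,t}$ be the weighted mean of the rewards seen so far from arm $b$, where a reward seen in round $s$ has weight $1/p_{b,s}$. Use $0$ if there are none. Set $\theta_t=\widehat S_{t-1}+m_t$.
4. **While** some arm $b$ has $u_b\,\pi_b(\theta_t,u)<64L$, take the first such arm and multiply $u_b$ by $1+1/(2L)$.
5. Set $U_t=u$ and $p_t=\pi(\theta_t,u)$. Draw $A_t\sim p_t$ and write $c=A_t$.
6. Set $\xi_t=(x_{c,t}-m_{c,t})/p_{c,t}$, $\ \delta_t=32L\xi_t^2/u_c$ and $\widehat S_t=\theta_t+\xi_te_c$.
7. Add $\delta_t$ to $u_c$, and add $p_{c,t}\delta_t/12$ to every other $u_b$.

---

### 1.1 Our Contributions

**The UCB-V equation on individual sequences.** The equation of [8] makes sense for the empirical gaps and variations of any prefix. We show that the bonuses of Algorithm 1 dominate its solutions up to a constant factor (Proposition 1), and that these solutions bound the regret (Theorem 1). The algorithm is given only $K$ and $T$.

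**Refined regret without stochastic assumptions.** For every table and every arm $a$, Corollary 1 gives

$$\mathbb E\,\mathrm{Reg}_a\lesssim\sqrt{\log T}\,\sum_{t\le T}\frac{\sum_{b\ne a}q_{b,t}}{\sqrt{\sum_cQ_{c,t}}}+K\log^2T.\tag{2}$$

Apart from replacing $\log K$ by $\log T$, this is never worse than the bound of [4], and it can be polylogarithmic when that bound has order $\sqrt T$. For i.i.d. rewards we recover (1) in expectation, including its logarithmic factor.

**Optimality for every variance schedule.** Take any policy that matches Theorem 1 on all tables up to logarithmic factors. It cannot improve on that bound by more than logarithmic factors for any gaps and variance schedule (Theorem 2). In particular, the variation of the best arm helps only from the time it occurs.

**Notation.** We write $\vee$ and $\wedge$ for maximum and minimum, and $e_c$ for a standard basis vector. The letter $C$ and the symbol $\lesssim$ involve universal constants only. We read $0/0$ as $0$.

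## 2 Implicit bounds for the bonuses

For each $t\in[T]$, let $\Phi_t>0$ solve

$$\sum_{b}\frac{L\,\big(Q_{b,t}\vee(G_{b,t}+\Phi)\big)}{(G_{b,t}+\Phi)^2}=1.\tag{3}$$

The left side decreases strictly and continuously from $\infty$ to $0$, so the solution is unique. At $t=T$, the substitution $G_{b,T}=T\Delta_b$, $Q_{b,T}=T\sigma_b^2$, $\Phi=TL\varphi$ gives exactly the equation of [8, Eqs. (3) and (43)] with $\rho=256$. The $b$-th summand is then the predicted share of pulls of arm $b$.

**Additional notation.** Put

$$Y_{b,t}\equiv G_{b,t}+\Phi_t,\qquad M_{b,t}\equiv\max_{s\le t}Y_{b,s}.$$

Each summand in (3) is at most 1 at the solution, and at most $1/T$ when $\Phi=LT$. Hence

$$L\vee\sqrt{LQ_{b,t}}\le Y_{b,t}\le2LT,\qquad Y_{b,t}-Y_{c,t}=S_{c,t}-S_{b,t}.\tag{4}$$

**Proposition 1.** *In any environment, with probability at least $1-CT^{-3}$, Algorithm 1 satisfies $U_{b,t}\ge M_{b,t}/14$ for all $b$ and $t$.*

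The proof is in Appendix B. We make two comments.

**Comparison with UCB-V.** In the i.i.d. model, $Y_{b,T}/T$ is the predicted final bonus of arm $b$ under UCB-V. Proposition 1 says that Algorithm 1 is at least as optimistic, up to a constant, on every prefix of every sequence.

**Constant factors matter.** Near the critical gap found in [8], a constant-factor change in the left side of (3) can change its solution by a power of $T$. It is therefore not enough to verify (3) up to constants. The shared increments in line 7 give the stronger estimate $\sum_cLQ_{c,t}/U_{c,t}\lesssim\min_bU_{b,t}$, which has no such sensitivity.

## 3 Refined regret for arbitrary reward sequences

Define the *charge* of arm $b$ by $P_{b,t}\equiv\sum_{s\le t:A_s=b}p_{b,s}\delta_s$. Let $R_a$ be the total amount added to $u_a$ in line 4, and put

$$Z_a\equiv R_a+\sum_{t\le T:A_t=a}(1-p_{a,t})\delta_t\ \ge0.$$

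**Proposition 2.** *For every environment and every arm $a$,*

$$\mathbb E\,\mathrm{Reg}_a\le\mathbb E\Big[2\sum_{b\ne a}P_{b,T}-\frac{Z_a}4\Big]+CKL^2.$$

The charge of the comparator $a$ is absent. When $a$ is pulled, its bonus rises by $\delta_t$. The maximum of $F$ rises by less than $\delta_t$ beyond the estimated reward, even after including the second-order cost of the noisy estimate. Combining the two propositions gives our main result.

**Theorem 1.** *Define*

$$\mathcal H_a\equiv\min_{\beta\ge0}\Big\{\beta+L\sum_{b\ne a}\sum_{t\le T}\frac{q_{b,t}}{\beta+M_{a,t}+M_{b,t}}\Big\}.\tag{5}$$

*For every environment and every arm $a$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Reg}_a\lesssim\mathbb E\,\mathcal H_a+KL^2.$$

For a table, $\mathcal H_a$ is deterministic and $a$ may be the best arm in hindsight. To interpret (5), note that the allocation predicted by (3) has regret at most $L\sum_{b\ne a}(Q_{b,T}/Y_{b,T}+1)$ when $a$ is best. Theorem 1 evaluates this expression one increment of variation at a time.

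**Corollary 1.** *For every table and every arm $a$, bound (2) holds. In particular,*

$$\mathbb E\,\mathrm{Reg}_a\lesssim\sqrt{\log T\sum_{b\ne a}Q_{b,T}}+K\log^2T.$$

These results and the following examples are proved in Appendix C.

**Example 1.** *Suppose a table satisfies $Q_{a,t}\ge t\sigma_a^2-L$ and $Q_{b,t}\le t\sigma_b^2+L$ for all $t$ and all $b\ne a$. Then*

$$\mathbb E\,\mathrm{Reg}_a\lesssim\Big(\sqrt{\textstyle\sum_{b\ne a}\sigma_b^2}\wedge\frac{\sum_{b\ne a}\sigma_b^2}{\sigma_a}\Big)\sqrt{T\log T}+K\log^2T.$$

*This is (1), with no assumption on the means or on which arm leads at any time.*

**Example 2.** *Suppose that, for some $B\ge1$ and $\Delta_b>0$, a table satisfies $S_{a,t}-S_{b,t}\ge t\Delta_b-B$ and $Q_{b,t}\le t\sigma_b^2+B$ for all $t$ and all $b\ne a$. With $\mathcal R\equiv L\sum_{b\ne a}(1+\sigma_b^2/\Delta_b)$,*

$$\mathbb E\,\mathrm{Reg}_a\lesssim\mathcal R\log T+\sqrt{B\mathcal R}.$$

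Ito, Tsuchiya and Honda [10] obtain a bound of this form, without the extra $\log T$, for i.i.d. rewards with total absolute corruption $B$. Here only cumulative deviations count. For rewards of period $n$, one can take $B=2n$, although their absolute distance from an i.i.d. model can be linear in $T$.

## 4 Optimality for time-varying variances

A *profile* consists of gaps $\Delta_b\ge0$, with $\Delta_1=0$, and a schedule $\sigma_{b,t}\ge0$. Let $\mathcal V(\Delta,\sigma)$ be the class of environments in which $x_1,\dots,x_T$ are drawn independently in advance and, for some $\mu$,

- $x_{1,t}$ has mean $\mu$ and variance $\sigma_{1,t}^2$;
- for $b\ne1$, $\ \mathbb Ex_{b,t}\le\mu-\Delta_b$ and $\mathbb E(x_{b,t}-\mu+\Delta_b)^2\le\sigma_{b,t}^2$.

Constant schedules include the model of [8]. Put $V_{b,t}\equiv\sum_{s\le t}\sigma_{b,s}^2$ and

$$d_{b,t}\equiv L+t\Delta_b+\sqrt{LV_{1,t}},\qquad H\equiv\min_{\beta\ge0}\Big\{\beta+L\sum_{b\ne1}\sum_{t\le T}\frac{\sigma_{b,t}^2}{\beta+d_{b,t}}\Big\}.$$

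For $\kappa\ge1$, call a policy *$\kappa$-good* if $\mathbb E\,\mathrm{Reg}_a\le\kappa(\mathcal H_a+KL^2)$ for every table and every arm. Algorithm 1 is $C$-good.

**Theorem 2.** *There is a universal $c_0>0$ such that the following hold for every profile.*

1. *Algorithm 1 has $\mathbb E\,\mathrm{Reg}_1\lesssim H+KL^2$ throughout $\mathcal V(\Delta,\sigma)$.*
2. *Suppose all $\Delta_b$ and $\sigma_{b,t}$ are at most $1/4$. For every $\kappa$-good policy, even one designed for this profile, some environment in $\mathcal V(\Delta,\sigma)$ has*

$$\mathbb E\,\mathrm{Reg}_1\ge\frac{c_0H}{\kappa L^2}-K.$$

The proof is in Appendix D. As in the trade-off bound of [8, Theorem 3], some restriction on the policy is necessary, since always pulling arm 1 has zero regret on this class.

**The order of the fluctuations matters.** Take $K=2$, $\Delta_2=0$ and $\sigma_{2,t}=T^{-1/4}$, with $T$ large and even. Let $\sigma_{1,t}$ equal $1/4$ on one half of the horizon and $0$ on the other. If the noisy half comes first, then $H\lesssim\sqrt L$ and the regret is $\mathcal O(\log^2T)$. If it comes second, then $H\ge T^{1/4}\sqrt{2L}-L$, and every polylog-good policy has worst-case regret $\widetilde\Omega(T^{1/4})$. The total variances agree in the two cases. Thus the running totals in (2) cannot be replaced by final totals.

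**Conclusion.** The fixed-point equation of UCB-V, and the benefit of a fluctuating optimal arm, both extend to arbitrary reward sequences. Our guarantees are in expectation, and we make no claim about the tails of the regret. We also leave open the logarithmic gap in Theorem 2 and whether the extra logarithm in Example 2 is needed.

## A Additional related works

**Variation and gaps in adversarial bandits.** Variation bounds for bandits begin with [9]. The bound of [17] depends only on the best arm's variation and is not comparable with ours. Path-length bounds, such as the recent one in [18], measure successive differences instead. Gap-dependent bounds for linearly separated sequences, without variance adaptation, appear in [13, 15]. Constant regret against a benchmark designated in advance is known under full information [7]. Here no arm is designated.

**Variance-aware best-of-both-worlds bounds.** The closest algorithmic work is [10]. It removes the optimal arm's variance from the leading term of the i.i.d. regret, using an entropy term in $1-p_b$ introduced in [19]. We use that term too. The adversarial variation bound of [10] still includes the best arm.

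**Borrowed techniques.** Optimistic importance-weighted estimates go back to [2], centering by predictions to [9, 14], and arm-dependent entropy scales appear in [5]. Second-order corrections that change which arm's variation is paid for appear in [16, 17]. Paying for sparse sampling of a trailing arm with the lead over it is used in [3, 6]. Our lower bound follows the change-of-measure pattern of [11] and [8, Theorem 3].

## B Proofs for Section 2

Since $1+2\log T\le L/2$ and $h(r)=h(1-r)\le r\log(e/r)$, every coordinate $r$ of a point of $\mathcal P$ satisfies

$$\tfrac12\le g'(r)\le\tfrac32,\qquad r\le g(r)\le\tfrac32r\wedge\big(1-\tfrac12(1-r)\big).\tag{6}$$

Call one multiplication in line 4 a *raise*. Bonuses never decrease, and $u_b$ is raised only while $u_b<64LT^2$. Each arm is therefore raised at most $1+4L\log(64T^2)\le L^2$ times in the whole run. In particular, line 4 terminates.

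Write $w_{b,t}\equiv\mathbf 1\{A_t=b\}/p_{b,t}$ and $z_{b,t}\equiv x_{b,t}-m_{b,t}$. Line 4 ensures

$$w_{b,t}\le\frac{U_{b,t}}{64L},\qquad\delta_t\le\frac{|\xi_t|}2,\qquad p_{A_t,t}\delta_t\le\frac12.\tag{7}$$

Thus $U_{b,t}\le128LT^2+T^3\le CT^3$. A pull of $b$ increases $u_b^2$ by at least $2u_b\delta_t=64L\xi_t^2$, so line 7 gives

$$U_{b,t}\ge KL+\frac1{12}\sum_cP_{c,t-1},\qquad U_{b,t}^2\ge64L\sum_{s<t}w_{b,s}^2z_{b,s}^2.\tag{8}$$

Let $W_{b,t}\equiv\sum_{s\le t}w_{b,s}$ and $\widehat Q_{b,t}\equiv\min_\mu\sum_{s\le t}w_{b,s}(x_{b,s}-\mu)^2$. The update formula for a weighted variance and the definition of $\delta_t$ give

$$\widehat Q_{b,t}-\widehat Q_{b,t-1}=w_{b,t}z_{b,t}^2\Big(1-\frac{w_{b,t}}{W_{b,t}}\Big),\qquad P_{b,t}-P_{b,t-1}=\frac{32L\,w_{b,t}z_{b,t}^2}{U_{b,t}}.\tag{9}$$

Let $\mathcal G_t$ be generated by $x_1,\dots,x_t$ and $A_1,\dots,A_{t-1}$. Then $\mathbb E[w_{b,t}\mid\mathcal G_t]=1$. By *the grid* we mean $\{0,1/T,\dots,1\}$.

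**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-CT^{-3}$ on which, for all $b$ and $t$,*

$$|\theta_{b,t}-S_{b,t}|\le U_{b,t}/3,\qquad\widehat Q_{b,t}\le2Q_{b,t}+U_{b,t},\qquad Q_{b,t}\le2\widehat Q_{b,t}+U_{b,t}.$$

*Proof.* Fix an arm $b$ and a positive integer $k\le CT^3$. Let $y_s$ be either $z_{b,s}$, or $(x_{b,s}-\mu)^2$ for a grid point $\mu$. Apply Lemma 4 with filtration $(\mathcal G_{s+1})$ to

$$\eta_s=\mathbf 1\{U_{b,s}\le k\}\,w_{b,s}y_s,\qquad\lambda=8L/k.$$

By (7), $|\lambda\eta_s|\le1/8$. There are at most $CT^5$ choices. Let $\mathcal E$ be the event that all the resulting bounds hold.

Now fix $t$, drop the subscript $b$, and take $k=\lceil U_t\rceil$. All indicators with $s\le t$ equal 1, so for $n\le t$,

$$\Big|\sum_{s\le n}(w_s-1)y_s\Big|\le\frac k8+\frac{8L}k\sum_{s\le n}w_s^2y_s^2.\tag{10}$$

For $y_s=z_s$ and $n=t-1$, the right side is at most $k/4$ by (8). Since $\theta_t-S_t=\sum_{s<t}(w_s-1)z_s-z_t$, we obtain $|\theta_t-S_t|\le k/4+1\le U_t/3$.

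For $y_s=(x_s-\mu)^2$ and $n=t$, the last term of (10) is at most $\frac18\sum_sw_sy_s$. Hence

$$\sum_{s\le t}w_sy_s\le\frac87\sum_{s\le t}y_s+\frac k7,\qquad\sum_{s\le t}y_s\le\frac98\sum_{s\le t}w_sy_s+\frac k8.$$

In the first inequality, take the grid point nearest the unweighted mean, for which $\sum_sy_s\le Q_t+1$. In the second, take the grid point nearest the weighted mean, for which $\sum_sw_sy_s\le\widehat Q_t+W_t/T^2\le\widehat Q_t+k/8$. These choices give the other two claims. ∎

*Proof of Proposition 1.* Work on $\mathcal E$. Since $U_{b,t}$ is nondecreasing in $t$, it suffices to prove $Y_{b,t}\le14U_{b,t}$. Fix $t$ and omit it from the notation.

If $p_b=T^{-2}$, then $U_b\ge64LT^2$, and (4) proves the claim. Otherwise, mass can be moved from $b$ to any arm $c$ within $\mathcal P$. Optimality of $p$ gives

$$\theta_c+U_cg'(p_c)\le\theta_b+U_bg'(p_b).$$

By (6) and Lemma 1, it follows that $S_c+U_c/6\le S_b+2U_b$. Consequently,

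$$G_b\le2U_b,\qquad U_c\le6(G_c+2U_b)\quad\text{for every }c.\tag{11}$$

By (9), $P_c\ge32L\widehat Q_c/U_c$, so Lemma 1 yields $LQ_c/U_c\le P_c/16+L$. By (7) and (8), $\sum_cP_c\le12U_b$ and $KL\le U_b$. At $\Phi=12U_b$, the left side of (3) is therefore at most

$$\frac1\Phi\sum_c\Big(\frac{LQ_c}{G_c+\Phi}+L\Big)\le\frac1\Phi\sum_c\Big(\frac{6LQ_c}{U_c}+L\Big)\le\frac1\Phi\Big(\frac38\sum_cP_c+7KL\Big)\le1.$$

Thus $\Phi_t\le12U_b$. Together with (11), this gives $Y_b\le14U_b$. ∎

## C Proofs for Section 3

### C.1 Proof of Proposition 2

Let $\Psi(\theta,u)\equiv\max_{p\in\mathcal P}F(p;\theta,u)$.

**Lemma 2.** *Let $p=\pi(\theta,u)$ and fix an arm $c$. For $\xi\in\mathbb R$ and $\delta,\gamma\ge0$, put*

$$\theta'=\theta+\xi e_c,\qquad u'=u+\delta e_c+\gamma\sum_{b\ne c}e_b,\qquad\zeta=\xi+\delta g'(p_c)-\tfrac32\gamma.$$

*If $L|\zeta|\le u_c$, then*

$$\Psi(\theta',u')-\Psi(\theta,u)\le\xi p_c+\delta g(p_c)+\tfrac32\gamma(1-p_c)+\frac{L\zeta^2}{u_c}p_c(1-p_c).$$

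*Proof.* Take $p'\in\mathcal P$ and write $r=p'_c$. The Bregman divergence of $-h$ is the binary relative entropy $\mathrm{kl}$. First-order optimality of $p$ therefore gives

$$F(p';\theta,u)\le\Psi(\theta,u)-\frac{u_c}L\mathrm{kl}(r,p_c).$$

By concavity of $g$ and (6),

$$\begin{aligned}F(p';\theta',u')-F(p';\theta,u)&=\xi r+\delta g(r)+\gamma\sum_{b\ne c}g(p'_b)\\&\le\xi p_c+\delta g(p_c)+\tfrac32\gamma(1-p_c)+\zeta(r-p_c).\end{aligned}$$

Let $X$ be Bernoulli with mean $p_c$, and put $\lambda=L\zeta/u_c\in[-1,1]$. The variational formula for relative entropy, together with $e^y\le1+y+y^2$ for $|y|\le1$, yields

$$\lambda(r-p_c)-\mathrm{kl}(r,p_c)\le\log\mathbb Ee^{\lambda(X-p_c)}\le\lambda^2p_c(1-p_c).$$

Multiply by $u_c/L$, combine the three displays, and maximize over $p'$. ∎

*Proof of Proposition 2.* We follow $\Psi$ through the three kinds of update.

**(Step 1: predictions.)** Let $u$ be the bonus vector before line 4 of round $t$. Evaluating $F(\cdot;\widehat S_{t-1},u)$ at $\pi(\theta_t,u)$ gives

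$$\Psi(\theta_t,u)-\Psi(\widehat S_{t-1},u)\le\langle\pi(\theta_t,u),m_t\rangle.$$

The right side equals $\langle p_t,m_t\rangle$ if the round has no raise. Otherwise it exceeds that value by at most 1.

**(Step 2: raises.)** For a raise of arm $c$, use Lemma 2 with $\xi=\gamma=0$ and $\delta=u_c/(2L)$. Here $L|\zeta|\le\frac34u_c$. The increase in $\Psi$ is at most $(\frac34+\frac9{16})u_cp_c/L\le84$. There are at most $KL^2$ raises.

**(Step 3: observations.)** Let $c=A_t$ and $r=p_{c,t}$. Use Lemma 2 with $\xi_t$, $\delta_t$ and $\gamma=r\delta_t/12$. By (6) and (7), $|\zeta|\le2|\xi_t|\le u_c/L$. Each of the last two terms in the lemma is at most $\delta_tr(1-r)/8$. By (6), the increase in $\Psi$ is thus at most

$$r\xi_t+\delta_t\Big(g(r)+\frac{r(1-r)}4\Big)\le r\xi_t+\delta_t\Big(2r\wedge\Big(1-\frac{1-r}4\Big)\Big).$$

We use the first entry of the minimum when $c\ne a$, and the second when $c=a$.

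**(Step 4: summation.)** Put $\widehat x_t=m_t+\xi_te_{A_t}$ and $\Sigma=\sum_{t:A_t=a}\delta_t$. The initial value of $\Psi$ is at most $\frac32KL$, so its final value is at most

$$\sum_t\langle p_t,\widehat x_t\rangle+2\sum_{b\ne a}P_{b,T}+\Sigma-\frac{Z_a-R_a}4+CKL^2.$$

For a lower bound, evaluate $F$ at $v=(1-K/T^2)e_a+T^{-2}\mathbf 1\in\mathcal P$. The final bonus of $a$ is at least $\Sigma+R_a$, and $g(v_a)\ge1-1/T$. The final value of $\Psi$ is therefore at least $\langle v,\widehat S_T\rangle+(1-1/T)(\Sigma+R_a)$. Comparing the two bounds,

$$\sum_t\langle v-p_t,\widehat x_t\rangle\le2\sum_{b\ne a}P_{b,T}-\frac{Z_a}4+\frac\Sigma T+CKL^2.$$

Since $\mathbb E[\widehat x_t\mid\mathcal G_t]=x_t$, the left side has expectation at least $\mathbb E\,\mathrm{Reg}_a-1$. Finally, (7) gives $\Sigma\le\frac12\sum_tw_{a,t}$, so $\mathbb E\Sigma\le T/2$. ∎

### C.2 Proof of Theorem 1

Write $\bar P_t=\sum_{b\ne a}P_{b,t}$. Always $\bar P_T\le T/2$, so the complement of $\mathcal E$ contributes at most a constant in Proposition 2. We argue pathwise on $\mathcal E$. Let $\beta$ attain the minimum in (5), and put $\beta'=\beta+Z_a/8$.

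By (7), the rounds with $\bar P_{t-1}\le\beta'$ contribute at most $\beta'+1/2$ to $\bar P_T$. In every other round, (8) gives $13U_{b,t}\ge U_{b,t}+\beta'$. Hence, by (9),

$$2\bar P_T-\frac{Z_a}4\le2\beta+1+CL\sum_{b\ne a}\sum_t\frac{w_{b,t}z_{b,t}^2}{U_{b,t}+\beta'}.\tag{12}$$

Fix $b\ne a$ and drop its subscript. By (7) and (9),

$$w_tz_t^2\le\widehat Q_t-\widehat Q_{t-1}+\frac{U_t}{64L}\cdot\frac{w_t}{W_t}.$$

The nonzero weights lie in $[1,T^2]$, so Lemma 5 gives $\sum_tw_t/W_t\le1+3\log T\le L$. Next apply Lemma 5 to $\widehat Q_t\le2Q_t+U_t$, with the convention $U_0=0$. This yields

$$\sum_t\frac{w_tz_t^2}{U_t+\beta'}\le1+\sum_t\frac{2q_t+U_t-U_{t-1}}{U_t+\beta'}\le2\sum_t\frac{q_t}{U_t+\beta'}+CL.\tag{13}$$

It remains to bring the comparator into the denominator. Adding up the increments of $u_a$ and using (8),

$$U_{a,t}\le KL+Z_a+\sum_cP_{c,t-1}\le Z_a+12U_{b,t}.$$

The conclusion of Proposition 1 holds on $\mathcal E$, so

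$$U_{b,t}+\beta'\ge\beta+\frac{U_{a,t}+U_{b,t}}{13}\ge\frac{\beta+M_{a,t}+M_{b,t}}{182}.$$

By (12) and (13), $2\bar P_T-Z_a/4\le C(\mathcal H_a+KL^2)$ on $\mathcal E$. Proposition 2 completes the proof. ∎

### C.3 Proofs of Corollary 1 and the examples

*Proof of Corollary 1.* Put $\bar Q_t=\sum_{b\ne a}Q_{b,t}$ and

$$J_t=\sqrt L\,\frac{\bar Q_t-\bar Q_{t-1}}{\sqrt{\bar Q_t+Q_{a,t}}}.$$

Let $\tau$ be the last $t\in\{0,\dots,T\}$ with $\bar Q_t\ge Q_{a,t}$, and take $\beta=\sqrt{L\bar Q_\tau}$ in (5).

The rounds $t\le\tau$ contribute at most $\beta$ to the second term of (5). Also $\sum_{t\le\tau}J_t\ge\beta/\sqrt2$, since $\bar Q_t+Q_{a,t}\le2\bar Q_\tau$ in these rounds. For $t>\tau$, (4) gives $M_{a,t}^2\ge L(\bar Q_t+Q_{a,t})/2$, so round $t$ contributes at most $\sqrt2J_t$.

Thus $\mathcal H_a\le2\sqrt2\sum_tJ_t$, which proves (2). The second claim follows from $\sum_tJ_t\le2\sqrt{L\bar Q_T}$. ∎

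*Proof of Example 1.* The first entry of the minimum follows from Corollary 1. For the second, (4) gives $M_{a,t}\ge L$ and $M_{a,t}^2\ge L(Q_{a,t}+L)/2\ge Lt\sigma_a^2/2$. Take $\beta=0$ and apply Lemma 5 to obtain

$$\mathcal H_a\le KL+\sqrt{2L}\sum_{b\ne a}\frac{\sigma_b^2}{\sigma_a}\sum_{t\le T}t^{-1/2}.$$

The last sum is at most $2\sqrt T$. ∎

*Proof of Example 2.* We have $M_{b,t}\ge(t\Delta_b-B)\vee0$, which exceeds $t\Delta_b/2$ when $t>2B/\Delta_b$. By Lemma 5, for $\beta>0$,

$$\sum_t\frac{q_{b,t}}{\beta+M_{b,t}}\le\frac B\beta+\frac{2B\sigma_b^2}{\beta\Delta_b}+\frac{2\sigma_b^2(1+\log T)}{\Delta_b}.$$

Hence $\mathcal H_a\le\beta+2B\mathcal R/\beta+L\mathcal R$. Take $\beta=\sqrt{B\mathcal R}$ and note that $KL^2\le2L\mathcal R$. ∎

## D Proofs for Section 4

### D.1 The upper bound

**Lemma 3.** *If $x_1,\dots,x_T$ are independent, then with probability at least $1-CT^{-3}$, for all $b$ and $t$,*

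$$|S_{b,t}-\mathbb ES_{b,t}|\le Y_{b,t}/2,\qquad L+\sqrt{L\operatorname{Var}S_{b,t}}\le3Y_{b,t}.$$

*On this event, whenever $\mathbb ES_{1,t}-\mathbb ES_{b,t}\ge t\Delta_b$ and $\operatorname{Var}S_{1,t}=V_{1,t}$, we have $Y_{b,t}\ge d_{b,t}/9$.*

*Proof.* For each arm $b$ and grid point $\mu$, apply Lemma 4 to $x_{b,s}-\mu$ with $\lambda=L/(4k)$, for every integer $k\in[L,2LT+1]$. Also apply it to $(x_{b,s}-\mu)^2$ with $\lambda=1/2$. There are at most $CT^4$ applications. Suppose all the bounds hold.

Fix $b$ and $t$ and omit them. Take $k=\lceil Y\rceil$ and the grid point nearest the empirical mean, so that $\sum_{s\le t}(x_s-\mu)^2\le Q+1$. Using (4),

$$|S-\mathbb ES|\le\frac k8+\frac{L(Q+1)}{4k}\le\frac38(Y+1)\le\frac Y2.$$

A variance is at most the second moment about any fixed point. The bound for the squares therefore gives

$$\operatorname{Var}S\le\tfrac32(Q+1)+L/16\le2Q+L.$$

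Thus $L\operatorname{Var}S\le3Y^2$, which proves the second claim.

Under the final hypotheses, (4) yields $Y_{b,t}\ge Y_{1,t}+t\Delta_b-(Y_{1,t}+Y_{b,t})/2$. Rearranging gives $Y_{b,t}\ge\frac23t\Delta_b+\frac13Y_{1,t}\ge d_{b,t}/9$. ∎

*Proof of Theorem 2(1).* We have $Q_{b,t}\le\sum_{s\le t}(x_{b,s}-\mu+\Delta_b)^2$. On the event of Lemma 3, Lemma 5 gives, for every $\beta\ge0$,

$$\mathcal H_1\le\beta+9L\sum_{b\ne1}\sum_t\frac{(x_{b,t}-\mu+\Delta_b)^2}{\beta+d_{b,t}}.$$

On every path, $\mathcal H_a\le KT\le T^2$ by (4). Choosing the minimizing $\beta$ in $H$ gives $\mathbb E\mathcal H_1\le9H+C$. Now apply Theorem 1. ∎

### D.2 The lower bound

*Proof of Theorem 2(2).* Expected regret against arm 1 is nonnegative on $\mathcal V(\Delta,\sigma)$, so we may assume $H\ge KL^2$.

**(Step 1: one time for each arm.)** Let

$$\psi(\beta)=L\sum_{b\ne1}\sum_t\frac{\sigma_{b,t}^2}{\beta+d_{b,t}}.$$

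The minimizer in the definition of $H$ is at most $H$, so $\psi(H)\le H$. Minimality also gives $\psi(H/2)\ge H/2$, and hence $\psi(H)\ge H/4$.

For $b\ne1$, let $t_b$ maximize $V_{b,t}/(H+d_{b,t})$, and let $r_b$ be the maximum. Since $d_{b,t}$ is nondecreasing, $r_b\le\psi(H)/L\le H$. Since $d_{b,T}/d_{b,1}\le3T$, Lemma 5 gives

$$\sum_t\frac{\sigma_{b,t}^2}{H+d_{b,t}}\le r_b\big(1+\log(3T)\big)\le r_bL.$$

Therefore

$$\sum_{b\ne1}r_b\ge\frac H{4L^2}.\tag{14}$$

**(Step 2: the environments.)** Let $\Lambda=4(C_1+1)\kappa$, where $C_1$ is the universal constant in (15) below. Put $\mathcal B=\{b\ne1:r_b\ge\Lambda\}$. For $b\in\mathcal B$, define

$$\alpha_b=\Lambda/r_b\le1,\qquad B_b=\alpha_bV_{b,t_b}=\Lambda(H+d_{b,t_b}).$$

In environment $\nu_0$, set $x_{c,t}=\frac12-\Delta_c+\sigma_{c,t}\varepsilon_{c,t}$, with independent signs $\varepsilon_{c,t}\in\{-1,1\}$. The sign has mean $-\alpha_c\sigma_{c,t}$ if $c\in\mathcal B$ and $t\le t_c$, and mean $0$ otherwise. Then $\nu_0\in\mathcal V(\Delta,\sigma)$.

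For $b\in\mathcal B$, let $\nu_b$ agree with $\nu_0$ up to time $t_b$, except that $\varepsilon_{b,t}$ has mean $+\alpha_b\sigma_{b,t}$. After $t_b$, arm $b$ pays $1$ and each $c\ne b$ pays $\frac12-\Delta_c$. Write $\mathbb E_0$ and $\mathbb E_b$ for the corresponding expectations, and put

$$N_b=\frac1{V_{b,t_b}}\sum_{t\le t_b}\sigma_{b,t}^2\mathbf 1\{A_t=b\}\in[0,1].$$

Under $\nu_0$, arm 1 has the largest mean in every round, so

$$\mathbb E_0\mathrm{Reg}_1\ge\sum_{b\in\mathcal B}B_b\,\mathbb E_0N_b.$$

**(Step 3: a good policy pulls $b$ under $\nu_b$.)** Under $\nu_b$, every $c\ne b$ satisfies $Q_{c,t}\le V_{c,t\wedge t_b}$. On the event of Lemma 3, also $M_{c,t}\ge d_{c,t\wedge t_b}/9$. Take $\beta=H$ in (5), apply Lemma 5, and separate the term $c=1$:

$$\mathcal H_b\le H+9\psi(H)+9L\sum_{t\le t_b}\frac{\sigma_{1,t}^2}{\sqrt{LV_{1,t}}}\le10H+18d_{b,t_b}.$$

Off that event, $\mathcal H_b\le T^2$. Average the definition of a $\kappa$-good policy over tables and use $KL^2\le H$. For a universal $C_1$, which does not depend on $\Lambda$, we get

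$$\mathbb E_b\mathrm{Reg}_b\le C_1\kappa(H+d_{b,t_b}).\tag{15}$$

Up to time $t_b$, arm $b$ has mean $\frac12-\Delta_b+\alpha_b\sigma_{b,t}^2$, and every other arm has mean at most $\frac12$. Later rounds contribute nonnegative regret against $b$. Thus

$$\mathbb E_b\mathrm{Reg}_b\ge B_b(1-\mathbb E_bN_b)-t_b\Delta_b.$$

Since $t_b\Delta_b\le d_{b,t_b}$, inequality (15) and the choice of $\Lambda$ imply $\mathbb E_bN_b\ge3/4$.

**(Step 4: change of measure.)** We claim that $B_b\mathbb E_0N_b\ge r_b/(32\Lambda)$. If $\mathbb E_0N_b>1/2$, this follows from $B_b\ge H\ge r_b$.

Otherwise, let $D$ be the relative entropy from $\nu_0$ to $\nu_b$ of the actions and observations in the first $t_b$ rounds. Since $\mathbb E_bN_b-\mathbb E_0N_b\ge1/4$, Pinsker's inequality gives $D\ge1/8$.

For $0\le y\le1/4$, the relative entropy between signs with means $-y$ and $y$ is $y\log\frac{1+y}{1-y}\le4y^2$. The chain rule, as in [12, Lemma 15.1], gives

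$$D\le4\alpha_b^2\sum_{t\le t_b}\sigma_{b,t}^2\,\mathbb P_0(A_t=b)=4\alpha_bB_b\,\mathbb E_0N_b.$$

This proves the claim. Summing over $\mathcal B$ and using (14),

$$\mathbb E_0\mathrm{Reg}_1\ge\frac1{32\Lambda}\Big(\sum_{b\ne1}r_b-K\Lambda\Big)\ge\frac H{128\Lambda L^2}-K.\qquad∎$$

## E Auxiliary results

Both lemmas are standard.

**Lemma 4.** *Let $(\eta_t)$ be adapted to $(\mathcal F_t)$, and let $\lambda>0$ be a constant with $|\lambda\eta_t|\le1/2$. With probability at least $1-2T^{-8}$, for all $t\le T$,*

$$\Big|\sum_{s\le t}\big(\eta_s-\mathbb E[\eta_s\mid\mathcal F_{s-1}]\big)\Big|\le\frac L{32\lambda}+\lambda\sum_{s\le t}\eta_s^2.$$

*Proof.* For $|y|\le1/2$, we have $e^{y-y^2}\le1+y\le e^y$. Hence, for either sign,

$$\exp\sum_{s\le t}\Big(\pm\lambda\big(\eta_s-\mathbb E[\eta_s\mid\mathcal F_{s-1}]\big)-\lambda^2\eta_s^2\Big)$$

is a nonnegative supermartingale starting at 1. By Ville's inequality, it reaches $e^{L/32}=T^8$ with probability at most $T^{-8}$. ∎

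**Lemma 5.** *Let $0=d_0<d_1\le\dots\le d_T$. Let $f_0=f'_0=0$ and $f_t\le f'_t$ for all $t$. Then*

$$\sum_{t=1}^T\frac{f_t-f_{t-1}}{d_t}\le\sum_{t=1}^T\frac{f'_t-f'_{t-1}}{d_t},\qquad\sum_{t=1}^T\frac{d_t-d_{t-1}}{d_t}\le1+\log\frac{d_T}{d_1}.$$

*Proof.* The first sum equals $f_T/d_T+\sum_{t=1}^{T-1}f_t(1/d_t-1/d_{t+1})$, which is nondecreasing in each $f_t$. For the second claim, use $1-1/y\le\log y$ with $y=d_t/d_{t-1}$ for $t\ge2$. ∎
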